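\documentclass[11pt]{article}
\usepackage[letterpaper,total={6.5in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\linVp}{\vec V_p}
\newcommand{\linVd}{\vec V_d}
\newcommand{\dist}{\operatorname{Dist}}
\newcommand{\dir}{\operatorname{dir}}
\newcommand{\eps}{\varepsilon}

\title{On Feasible Regions with Small Limiting Error Ratio and No Sharp Objective, and Consequences for Restarted PDHG}
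\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iteration bounds for the restarted primal-dual hybrid gradient method (PDHG) for linear programming (LP) involve two condition measures, LP sharpness and the Limiting Error Ratio. Xiong and Freund bounded the second in terms of the first. They ruled out a converse by an example whose objective nearly ties two vertices. We ask whether the objective is always to blame: if a feasible region has small error ratios, must most objectives on it, or at least one, be sharp? The answer is no. We construct polytopes in $\R^n_+$ on which, for \emph{every} nonzero objective, both Limiting Error Ratios and the relative norms of all optimal solutions are bounded by an absolute constant, while LP sharpness is $2^{-\Omega(n)}$. The order of the exponent is optimal. For most objectives the same loss of sharpness occurs on a well-rounded polytope, which therefore has exponentially large random shadows. In contrast, on every polytope the dual sharpness and the size of the primal solution do control the primal sharpness of a random objective.
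\end{abstract}

\section{Introduction}

We consider the linear programming (LP) problem
\begin{equation}\label{eq:P}
\min_{x\in\R^n}\ c^\top x\quad\text{s.t.}\quad x\in\calF_p:=V_p\cap\R^n_+ ,
\end{equation}
where $V_p$ is an affine subspace of dimension $d\ge1$ with associated linear subspace $\linVp$. We hold the feasible region fixed and let the objective vary. Only the component of $c$ in $\linVp$ affects the optimal solutions, so we make the following assumption throughout.

\begin{assumption}\label{as}
The region $\calF_p$ is bounded and has nonempty interior relative to $V_p$. The objective $c$ is a nonzero vector in $\linVp$.
\end{assumption}

Let $q$ be the point of least norm in $V_p$, and put $\linVd:=\linVp^\perp$ and $V_d:=c+\linVd$. In the symmetric form of Todd and Ye \cite{ToddYe}, the dual problem is
\begin{equation}\label{eq:D}
\max_{s\in\R^n}\ -q^\top s\quad\text{s.t.}\quad s\in\calF_d:=V_d\cap\R^n_+ .
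\end{equation}
We write $\calX^\star$ and $\calS^\star$ for the two optimal sets and $f^\star$ for the optimal value. A feasible pair $(x,s)$ is optimal exactly when $x^\top s=0$. The relative sizes of the optimal solutions are
\[
R_p:=\sup_{x\in\calX^\star}\frac{\|x\|}{\|q\|},\qquad R_d:=\sup_{s\in\calS^\star}\frac{\|s\|}{\|c\|}.
\]

Xiong and Freund \cite{XFa} analyzed the restarted primal-dual hybrid gradient method (PDHG) of \cite{AHLL} in terms of the Limiting Error Ratios $\theta_p^\star,\theta_d^\star$ and the LP sharpness values $\mu_p,\mu_d$. In \cite[Theorem 3.1]{XFb} they showed that $\theta_p^\star\le3\sqrt n\,R_d/\mu_p$ when the primal optimum is unique. They also showed that $1/\mu_p$ has no bound in terms of the other measures. Their example is a fixed triangle with an objective that becomes perpendicular to one side.

That triangle is itself well conditioned, and a random objective on it has sharpness of order one. The example therefore leaves room for a converse of their theorem that holds for most objectives, or at least for the best one. We show the following.
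\begin{enumerate}
\item No such converse holds with a polynomial dependence on $n$. There are feasible regions on which $\theta_p^\star,\theta_d^\star,R_p,R_d=O(\sqrt{n/d})$ and $\mu_p\le(d/n)^{\Omega(d)}$ for every objective. Both estimates are of optimal order, the second in its exponent, and $n/d$ may be constant.
\item A converse does hold once the dual sharpness is included. On every feasible region, at least half of the objectives satisfy $1/\mu_p\le 2d\sqrt n\,R_p/\mu_d$.
\item A feasible region can lie between concentric balls whose radii have ratio $O(d)$ and still have $\mu_p=2^{-\Omega(n)}$ for $99\%$ of the objectives.
\item There is a feasible region with bounded error ratios on which every feasible basis is exponentially ill conditioned. For every objective with a unique optimum and every pair of step-sizes, restarted PDHG can be exponentially slow arbitrarily close to the solution.
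\end{enumerate}

Several earlier results are close to ours. Xiong gave closed forms for the sharpness values when both optima are unique \cite{Xa}, and proved polynomial iteration bounds with high probability when the constraints are random as well \cite{Xb}. The largest sharpness attainable at a given vertex is the width of its normal cone in the sense of Dadush and H\"ahnle \cite{DH}, who study polyhedra whose normal cones are all wide. Black \cite{Black} obtains lower bounds for the simplex method by creating one or two thin normal cones. Flattening a polytope toward a plane makes its random shadows exponentially large; this argument is attributed to Welzl in \cite{BC} (see also \cite{BX}). Flattening destroys roundness and gives no control of error ratios. Our task is to make all normal cones thin while keeping that control.

The construction is a deformed product of polygons in the sense of Amenta and Ziegler \cite{AZ}. Periodic coupling between the factors appears in Ziegler \cite{Ziegler}, for a different purpose. Iterating a many-to-one piecewise linear map to obtain exponentially many pieces is also a familiar device; see Telgarsky \cite{Tel}.

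\paragraph{Notation.}
The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\dist$ is Euclidean distance. The orthogonal projectors onto $\linVp$ and $\linVd$ are $\Pi$ and $\Pi^\perp$. The vector of ones is $e$. As a subscript, $d$ always means ``dual''. A \emph{random objective} is one whose direction is uniform in $\linVp$. All measures considered here depend on $c$ only through its direction.

\paragraph{Organization.}
Section~\ref{sec:def} defines the measures. Section~\ref{sec:main} proves the first three results, and Section~\ref{sec:pdhg} proves the fourth.

\section{The Two Condition Measures and Normal Cones}\label{sec:def}

\begin{definition}[Limiting Error Ratio, \cite{XFa}]
The error ratio at $x\in V_p\setminus\calF_p$ is $\theta(x):=\dist(x,\calF_p)/\dist(x,\R^n_+)$, and $\theta(x):=1$ on $\calF_p$. The Limiting Error Ratio is
\[
\theta_p^\star:=\lim_{t\searrow0}\ \sup\{\theta(x):x\in V_p,\ \dist(x,\calX^\star)\le t\}.
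\]
The dual error ratio and $\theta_d^\star$ are defined in the same way from $V_d$, $\calF_d$ and $\calS^\star$.
\end{definition}

\begin{definition}[LP sharpness, \cite{XFa,XFb}]
The primal and dual LP sharpness are
\[
\mu_p:=\inf_{x\in\calF_p\setminus\calX^\star}\frac{c^\top x-f^\star}{\|c\|\,\dist(x,\calX^\star)},\qquad
\mu_d:=\inf_{s\in\calF_d\setminus\calS^\star}\frac{q^\top s+f^\star}{\|q\|\,\dist(s,\calS^\star)}.
\]
\end{definition}

For a vertex $\bar x$ of $\calF_p$, let $C(\bar x)\subset\linVp$ be its normal cone, the set of vectors in $\linVp$ that are minimized over $\calF_p$ at $\bar x$. By \cite[Theorem 5.1]{XFa}, sharpness measures the stability of $\calX^\star$ under changes of $c$. We need only two simple forms of this fact.

\begin{lemma}\label{lem:stab}
(a) If $x'\in\calF_p$ is optimal for $c'\in\linVp$ but not for $c$, then $\mu_p\le\|c-c'\|/\|c\|$.

(b) If $\calX^\star=\{\bar x\}$, then $\mu_p\|c\|$ is the radius of the largest ball of $\linVp$ that is centered at $c$ and contained in $C(\bar x)$.
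\end{lemma}

\begin{proof}
For (a), let $\hat x$ be the point of $\calX^\star$ nearest to $x'$. Then $c^\top(x'-\hat x)\le(c-c')^\top(x'-\hat x)\le\|c-c'\|\,\|x'-\hat x\|$. For (b), the ball of radius $\zeta$ lies in $C(\bar x)$ if and only if $c^\top(x-\bar x)\ge\zeta\|x-\bar x\|$ for all $x\in\calF_p$.
\end{proof}

\section{Small Limiting Error Ratio Without a Sharp Objective}\label{sec:main}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $d\ge4$ be even, let $r\ge64$ be a multiple of $4$, and put
\[
\delta:=(8\pi/r)^{d/4}.
\]
There are two feasible regions of dimension $d$, a \emph{plain} one with $n=rd/2$ and a \emph{creased} one with $n=r^2d/2$, each having $n$ facets, with these properties.
\begin{enumerate}
\item On both regions, every objective satisfies $\max\{\theta_p^\star,\theta_d^\star,R_p,R_d\}\le3\sqrt{n/d}$. The same bound holds for the error ratio at every point of $V_p$ and of $V_d$.
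\item All vertices of the plain region are nondegenerate, and $\mu_p\le3\delta$ for every objective that has a unique optimal solution.
\item On the creased region, $\mu_p\le3\delta$ for every objective.
\end{enumerate}
\end{theorem}

For $r=64$ we have $\delta\le2^{-d/3}$. The plain region then has $n=32d$, and the bound in part 1 is less than $17$. The creased region has $n=2048d$, and the bound is less than $136$.

Part 1 is optimal up to the factor $3$ for any region with $n$ facets. Since $\Pi$ has trace $d$, some coordinate vector $e_i$ has $\|\Pi e_i\|^2\le d/n$. The objective $\Pi e_i$ is minimized on the facet $x_i=0$. Points just outside the relative interior of this facet have error ratio $1/\|\Pi e_i\|\ge\sqrt{n/d}$. The optimality of parts 2 and 3 is shown in Section~\ref{sec:pos}.

We now describe the two regions. Put $K:=d/2$, $\phi:=2\pi/r$, $\eps:=r^{-3}$ and $\dir(\psi):=(\cos\psi,\sin\psi)^\top$. For $j\in\Z_r$ define
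\[
a_j:=\dir(j\phi),\qquad v_j:=\dir\big((j+\tfrac12)\phi\big),\qquad g_j:=\tfrac12\dir(j\pi/2).
\]
Write $u\in\R^d$ as $(u_1,\dots,u_K)$ with blocks $u_k\in\R^2$, and set $u_{K+1}:=0$. Let $k^+$ be the cyclic successor of $k$, so that $K^+=1$. Consider the system $Gu\le h$ with constraints
\begin{equation}\label{eq:sys}
a_j^\top u_k-g_j^\top u_{k+1}+\eta\,v_l^\top u_{k^+}\le\eps^k,\qquad 1\le k\le K,\quad j\in\Z_r,\quad l\in\Lambda .
\end{equation}
In the plain case $\Lambda=\{0\}$ and $\eta=0$, and we also write $G_0$ for $G$. In the creased case $\Lambda=\Z_r$ and $\eta=\eps^K$. In both cases $V_p:=\{h-Gu:u\in\R^d\}$, so that $\calF_p$ is the set of slack vectors of solutions of \eqref{eq:sys}.

The idea is easiest to see in the plain case. Let $\Psi:\R^2\to\R^2$ send $a_j$ to $g_j$ and be linear on each sector between $a_j$ and $a_{j+1}$. With $w=G^\top c$, the dual solution is read off from the recursion $z_1=w_1$, $z_{k+1}=w_{k+1}+\Psi(z_k)$. The map $\Psi$ shrinks norms by a factor of about $2$, which keeps dual solutions small. But it winds $r/4$ times around the origin and expands area on every sector, which makes every normal cone thin. The creases deal with objectives that have several optimal solutions.

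The proof uses four lemmas. Let $M_j:=[\,a_j\ \ a_{j+1}\,]$. For $r\ge64$ we have the elementary estimates
\begin{equation}\label{eq:trig}
\cos\tfrac\phi2\ge0.998,\qquad 1-\cos\phi\ge\cos\tfrac\phi2-\cos\phi\ge\frac9{r^2},\qquad \|M_j^{-1}\|=\frac1{\sqrt2\sin(\phi/2)}\le\frac r4 .
\end{equation}
For $J=(j_1,\dots,j_K)\in\Z_r^K$ let $I_J:=\{(k,j):1\le k\le K,\ j\in\{j_k,j_k+1\}\}$. Let $N_J$ consist of the $d$ triples $(k,j,l)$ with $(k,j)\in I_J$, where $l=0$ in the plain case and $l=j_{k^+}$ in the creased case.

\begin{lemma}\label{lem:faces}
(a) The solution set of \eqref{eq:sys} is bounded. For each solution there is a $J$ such that all its active constraints $(k,j,l)$ have $(k,j)\in I_J$.

(b) For each $J$ there is a vertex $u^J$ whose active set is exactly $N_J$.
\end{lemma}

\begin{proof}
Put $\bar u_k:=\eps^{-k}u_k$ and $|\bar u|:=\max_k\|\bar u_k\|$. Constraint $(k,j,l)$ becomes
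\[
a_j^\top\bar u_k+E_{kjl}(\bar u)\le1,
\]
where $E_{kjl}$ is linear. We have $|E_{kjl}(\bar u)|\le\eps|\bar u|$, because $(\frac12+\eta)\eps\le\eps$ for $k<K$, and $\eta\eps^{1-K}\le\eps$ for $k=K$.

(a) Every $z\in\R^2$ satisfies $\max_ja_j^\top z\ge\cos(\phi/2)\|z\|$. A solution therefore has $(\cos(\phi/2)-\eps)|\bar u|\le1$, so $|\bar u|\le2$. It follows that $\cos(\phi/2)\|\bar u_k\|\le1+2\eps$ for all $k$. If $(k,j,l)$ is active, then $a_j^\top\bar u_k\ge1-2\eps$. The cosine of the angle between $a_j$ and $\bar u_k$ is then at least $(1-4\eps)\cos(\phi/2)$, which exceeds $\cos\phi$ by \eqref{eq:trig}. At most two indices $j$ have this property, and if there are two they are consecutive.

(b) Setting the constraints in $N_J$ to equality gives
\[
\bar u_k=\frac{v_{j_k}}{\cos(\phi/2)}-M_{j_k}^{-\top}E_k(\bar u),\qquad 1\le k\le K,
\]
where $E_k$ collects the two relevant functions $E_{kjl}$. The last term has norm at most $\frac r4\sqrt2\,\eps|\bar u|\le|\bar u|/(2r^2)$. By contraction the system has a unique solution. This solution satisfies $|\bar u|\le2$ and $\|\bar u_k-v_{j_k}/\cos(\phi/2)\|\le r^{-2}$.

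If $(k,j)\notin I_J$, the left side of constraint $(k,j,l)$ is at most
\[
\frac{\cos(3\phi/2)}{\cos(\phi/2)}+r^{-2}+2\eps=2\cos\phi-1+r^{-2}+2\eps<1 .
\]
In the creased case it remains to consider $(k,j)\in I_J$ and $l\ne j_{k^+}$. Here $(v_{j_{k^+}}-v_l)^\top\bar u_{k^+}\ge1-\cos\phi-2r^{-2}>0$, so this constraint is also strict.
\end{proof}

The point $u=0$ satisfies \eqref{eq:sys} strictly, so both regions satisfy Assumption~\ref{as}. Each constraint is active at some nondegenerate vertex $u^J$, so the constraints define $n$ distinct facets. In the plain case, (a) shows that the points $u^J$ are all the vertices.

The next lemma says that nonnegative combinations of active constraints cannot nearly cancel. For $t\in\R^n_+$ define $m(t)\in\R^K$ by $m_k(t):=\sum_{j,l}t_{kjl}$.

\begin{lemma}\label{lem:pos}
Let $\nu:=n/d$. Then $\nu I\preceq G^\top G\preceq2\nu I$, and hence
\begin{equation}\label{eq:proj}
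\|G^\top t\|/\sqrt{2\nu}\le\|\Pi t\|\le\|G^\top t\|/\sqrt\nu\qquad\text{for all }t\in\R^n .
\end{equation}
If $t\ge0$ and $t^\top x=0$ for some $x\in\calF_p$, then $\|G^\top t\|\ge0.49\,\|m(t)\|\ge0.49\,\|t\|$.
\end{lemma}

\begin{proof}
By orthogonality of the characters of $\Z_r$, the sums $\sum_ja_j$, $\sum_jg_j$ and $\sum_ja_jg_j^\top$ vanish, and $\sum_ja_ja_j^\top=\sum_jv_jv_j^\top=4\sum_jg_jg_j^\top=\frac r2I$. Since $\nu=r|\Lambda|/2$, this gives
\[
\|Gu\|^2=\nu\sum_k\big(\|u_k\|^2+\tfrac14\|u_{k+1}\|^2+\eta^2\|u_{k^+}\|^2\big).
\]
The bounds on $G^\top G$ follow, and \eqref{eq:proj} follows from $\Pi=G(G^\top G)^{-1}G^\top$.

For the last claim take $J$ from Lemma~\ref{lem:faces}(a) and put $z_k:=\sum_{j,l}t_{kjl}a_j$. Then $\|z_k\|\ge v_{j_k}^\top z_k=\cos(\phi/2)\,m_k(t)$. Block $k^+$ of $G^\top t-z$ has norm at most $(\frac12+\eta)m_k(t)$. Therefore $\|G^\top t\|\ge(\cos(\phi/2)-\frac12-\eta)\|m(t)\|$.
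\end{proof}

This one property controls all four quantities in part 1 of the theorem. The first step below is the standard multiplier argument for Hoffman bounds; see, e.g., \cite{PVZ}.

\begin{lemma}\label{lem:all}
Suppose that $\|t\|\le\Gamma\|\Pi t\|$ whenever $t\ge0$ and $t^\top x=0$ for some $x\in\calF_p$. Then, for every objective, $R_p$, $R_d$ and all primal and dual error ratios are at most $\Gamma$.
\end{lemma}

\begin{proof}
Let $\hat x$ be the projection of $x\in V_p$ onto $\calF_p$. The optimality conditions give $\hat x-x=\Pi t$ with $t\ge0$ and $t^\top\hat x=0$. Thus
\[
\|\hat x-x\|^2=-t^\top x\le\|t\|\,\dist(x,\R^n_+)\le\Gamma\|\hat x-x\|\,\dist(x,\R^n_+),
\]
so $\theta(x)\le\Gamma$. The hypothesis applies to each $s\in\calS^\star$, and $\Pi s=c$, so $R_d\le\Gamma$.

We claim that $\|t\|\le\Gamma\|\Pi^\perp t\|$ for every $t\ge0$. This is clear if $\Pi t=0$. Otherwise let $s$ be dual optimal for the objective $-\Pi t$. Then $\Pi s=-\Pi t$ and $\|\Pi^\perp s\|\le\sqrt{\Gamma^2-1}\,\|\Pi t\|$. From
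\[
0\le s^\top t\le-\|\Pi t\|^2+\|\Pi^\perp s\|\,\|\Pi^\perp t\|
\]
we get $\|\Pi t\|\le\sqrt{\Gamma^2-1}\,\|\Pi^\perp t\|$, which proves the claim. The first paragraph now applies with the primal and the dual exchanged.
\end{proof}

Combinations with mixed signs behave very differently, at every vertex.

\begin{lemma}\label{lem:thin}
For every $J$ there is a vector $y$ supported on $I_J$ with $\|y\|_\infty=1$ and $\|G_0^\top y\|\le\delta/\sqrt2$.
\end{lemma}

\begin{proof}
Write $y_k:=(y_{k,j_k},y_{k,j_k+1})^\top$ and $H_j:=[\,g_j\ \ g_{j+1}\,]$. The first block of $G_0^\top y$ is $M_{j_1}y_1$, and block $k+1$ is $M_{j_{k+1}}y_{k+1}-H_{j_k}y_k$. For $\omega\in\R^2$, the equation $G_0^\top y=(\omega,0,\dots,0)$ therefore has a unique solution supported on $I_J$. Its last block is $y_K=T\omega$, where
\[
T:=M_{j_K}^{-1}H_{j_{K-1}}M_{j_{K-1}}^{-1}\cdots H_{j_1}M_{j_1}^{-1}.
\]
For all $j$ we have $\det H_j=\frac14$ and $0<\det M_j=\sin\phi\le2\pi/r$. Hence $\det T\ge4(r/(8\pi))^K=4/\delta^2$, and some unit vector $\omega$ has $\|T\omega\|\ge2/\delta$. The corresponding $y$ has $\|y\|_\infty\ge\sqrt2/\delta$, and we rescale it.
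\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:pos}, the hypothesis of Lemma~\ref{lem:all} holds with $\Gamma=\sqrt{2\nu}/0.49\le3\sqrt\nu$. This proves part 1.

Fix an objective $c$ and some $s\in\calS^\star$. Then $s\neq0$, since $\Pi s=c$. For $t\in\R^n_+$ write $\bar t_{kj}:=\sum_lt_{kjl}$, and note that
\begin{equation}\label{eq:agg}
\|G^\top t-G_0^\top\bar t\,\|\le\eta\,\|m(t)\| .
\end{equation}
By Lemma~\ref{lem:faces}(a), $\bar s$ is supported on some $I_J$. For $(k,j)\in I_J$, let $J(k,j)$ be the tuple obtained by changing $j_k$ by $\pm1$ so that $I_{J(k,j)}\cap I_J=I_J\setminus\{(k,j)\}$.

We will find a tuple $J'$ and a vector $\bar s'$ supported on $I_{J'}$ such that
\begin{equation}\label{eq:goal}
0\le\bar s'\le2\bar s,\qquad \|G_0^\top(\bar s-\bar s')\|\le\frac{\delta}{\sqrt2}\|m(s)\|,\qquad \operatorname{supp}(s)\not\subset N_{J'} .
\end{equation}

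\emph{Case 1: $\bar s$ is positive on all of $I_J$.} Take $y$ from Lemma~\ref{lem:thin}. Let $(k,j)$ minimize $\bar s_{kj}/|y_{kj}|$ over the support of $y$, and put $\lambda:=\bar s_{kj}/y_{kj}$ and $\bar s':=\bar s-\lambda y$. Then $0\le\bar s'\le2\bar s$ and $\bar s'_{kj}=0<\bar s_{kj}$. Also $|\lambda|\le\|\bar s\|_\infty\le\|m(s)\|$. So \eqref{eq:goal} holds with $J':=J(k,j)$.

\emph{Case 2: $\bar s_{kj}=0$ for some $(k,j)\in I_J$.} On the plain region, $s$ is then complementary to both $u^J$ and $u^{J(k,j)}$. Both vertices are optimal, so this case does not arise in part 2.

On the creased region, call block $k$ \emph{full} if $\bar s$ is positive at both of its indices in $I_J$. There is a $k$ such that $m_k(s)>0$ and $k^+$ is not full. Otherwise, starting from a nonzero block and going once around the cycle, we would find that all blocks are full. Choose $(k,j,l)$ with $s_{kjl}>0$, and $(k^+,i)\in I_J$ with $\bar s_{k^+i}=0$. The vector $\bar s$ is supported on both $I_J$ and $I_{J(k^+,i)}$. The two tuples differ in position $k^+$, so one of them has an entry other than $l$ there. Call that one $J'$. Then $(k,j,l)\notin N_{J'}$, and \eqref{eq:goal} holds with $\bar s':=\bar s$.

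In either case, let $s'\geq0$ be the vector supported on $N_{J'}$ whose sums over $l$ form $\bar s'$. Put $c':=\Pi s'$ and $x':=h-Gu^{J'}$. By Lemma~\ref{lem:faces}(b), $x'^\top s'=0$ and $x'^\top s>0$. So $x'$ is optimal for $c'$ and not for $c$. Lemma~\ref{lem:stab}(a), Lemma~\ref{lem:pos}, \eqref{eq:agg} and \eqref{eq:goal} give
\[
\mu_p\le\frac{\|\Pi(s-s')\|}{\|\Pi s\|}\le\sqrt2\,\frac{\|G^\top(s-s')\|}{\|G^\top s\|}\le\frac{\sqrt2}{0.49}\Big(\frac\delta{\sqrt2}+3\eta\Big)\le3\delta ,
\]
where the last step uses $\eta\le r^{-3K}\le\delta/10$.
\end{proof}

\begin{remark}
It matters that error ratios refer to a single right-hand side. Suppose that a Hoffman constant $\mathcal H$ bounds the error ratio on every translate of $V_p$ that meets $\R^n_+$. Take $c=-\Pi e_i\ne0$, and let $\beta$ be the maximum of $x_i$ over $\calF_p$. The bound on $V_p-\beta e_i$ gives $\dist(x,\calX^\star)\le\mathcal H(\beta-x_i)$ for $x\in\calF_p$, so $\mu_p\ge1/\mathcal H$. A small Hoffman constant thus guarantees a sharp objective, while small Limiting Error Ratios do not.
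\end{remark}

\subsection{Dual sharpness controls the primal sharpness of most objectives}\label{sec:pos}

The following bounds hold on every feasible region, including degenerate ones.

\begin{theorem}\label{thm:pos}
Let $\calF_p$ have $Z$ vertices, let $c$ be a random objective, and let $0<\rho<1$. Each of the inequalities
\begin{equation}\label{eq:pos}
\frac1{\mu_p}\le\frac d\rho\cdot Z\qquad\text{and}\qquad\frac1{\mu_p}\le\frac d\rho\cdot\frac{\sqrt n\,R_p}{\mu_d}
\end{equation}
holds with probability at least $1-\rho$.
\end{theorem}

Since $Z\le\binom nd\le(3n/d)^d$, most objectives on any region have $\log(1/\mu_p)=O(d\log(3n/d))$. Theorem~\ref{thm:main} attains this order for all objectives at once. We have not optimized the constant in the exponent.

When both optima are unique, $\sqrt n\,R_p/\mu_d$ is exactly the upper bound on $\theta_d^\star$ in \cite[Corollary 3.2]{XFb}. So that upper bound controls $1/\mu_p$ for most objectives, although $\theta_d^\star$ itself does not. In particular, $\mu_d$ must also be exponentially small for most objectives on the regions of Theorem~\ref{thm:main}.

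\begin{proof}[Proof of Theorem~\ref{thm:pos}]
Take $c$ uniform in the unit ball $\Ball$ of $\linVp$. Almost surely $c$ is interior to one normal cone $C=C(\bar x)$, and then $\calX^\star=\{\bar x\}$.

If $\mu_p\le t$, then by Lemma~\ref{lem:stab}(b) the point $c$ is within distance $t$ of the boundary of $C\cap\Ball$. Surface area is monotone under inclusion of convex bodies. The points of $C\cap\Ball$ this close to its boundary therefore have volume at most $t\operatorname{area}(\partial\Ball)=td\operatorname{vol}(\Ball)$. Summing over the vertices gives $\Pr(\mu_p\le t)\le tdZ$, which proves the first inequality.

For the second, let $B$ be the support of $\bar x$ and $N$ its complement. The set $B$ is nonempty, since otherwise $\calF_p$ would be a cone. Because $\bar x$ is a vertex, no nonzero vector of $\linVp$ is supported on $B$. Equivalently, $\linVd$ projects onto $\R^B$. For $i\in B$ let $p^i$ be the vector of least norm in $\linVd$ with $p^i_B=(e_i)_B$.

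By strict complementarity some $s^\star\in\calS^\star$ is positive on $N$. For small $\lambda>0$, the point $s^\star+\lambda p^i$ is dual feasible and has objective gap $\lambda q^\top p^i=\lambda\bar x^\top p^i=\lambda\bar x_i$. Its distance from $\calS^\star$ is at least $\lambda\|p^i\|$, because all dual optima vanish on $B$. Hence $\|p^i\|\le\bar x_i/(\mu_d\|q\|)$. (In the nondegenerate case this is contained in the closed forms of \cite{Xa}.)

Each $z\in\linVp$ satisfies $z_i=-z_N^\top p^i_N$ for $i\in B$, so
\[
\|z\|^2\le\Big(1+\sum_{i\in B}\|p_N^i\|^2\Big)\|z_N\|^2\le\sum_{i\in B}\|p^i\|^2\,\|z_N\|^2\le\Big(\frac{R_p}{\mu_d}\Big)^2\|z_N\|^2 .
\]
Put $c_0:=n^{-1/2}\,\Pi\sum_{i\in N}e_i\in\Ball$. For every $x\in\calF_p$,
\[
c_0^\top(x-\bar x)=\frac{\|x_N\|_1}{\sqrt n}\ge\frac{\mu_d}{\sqrt n\,R_p}\|x-\bar x\| .
\]
Let $\zeta$ be the radius of the largest ball centered at $c_0$ and contained in $C$. It depends only on $\bar x$, and we have shown that $\zeta\ge\mu_d/(\sqrt nR_p)$ for every $c$ interior to $C$.

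We finish by shifting the cone into itself, as in \cite{DH}. With $\lambda:=\rho/d$, the set $(1-\lambda)(C\cap\Ball)+\lambda c_0$ lies in $C\cap\Ball$ and fills a fraction $(1-\lambda)^d\ge1-\rho$ of it. Each of its points is the center of a ball of radius $\lambda\zeta$ in $C$, and so has $\mu_p\ge\lambda\zeta$. This holds for every vertex, which proves the second inequality.
\end{proof}

\subsection{A well-rounded region does not make a random objective sharp}

The regions of Theorem~\ref{thm:main} are exponentially thin in some directions, since the right-hand sides in \eqref{eq:sys} decay geometrically. This feature can be removed if a small fraction of the objectives is exempted.

\begin{theorem}\label{thm:round}
Let $d\ge4$ be even and $0<\rho<1$. There is a feasible region of dimension $d+1$, with $n=64d+2$, that contains a point $x^0\ge e$ and lies within distance $30d/\rho$ of $x^0$. On this region a random objective has $\mu_p\le3\cdot2^{-d/3}$ with probability at least $1-\rho$.
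\end{theorem}

Since $x^0\ge e$, the region contains the unit ball of $V_p$ centered at $x^0$. We do not know whether a region with polynomially bounded roundness ratio and $n=O(d)$ can have exponentially small sharpness for all objectives.

\begin{proof}
Take the plain system $G_0u\le h$ with $r=64$, and put $\alpha:=\rho/(2d)$. Let $\calF_p$ be the set of slack vectors of the system
\[
G_0u\pm\alpha\xi e\le h+e,\qquad\pm6\xi\le6/\alpha
\]
in the variables $(u,\xi)\in\R^d\times\R$. Its matrix $\tilde G$ satisfies $\tilde G^\top\tilde G=\operatorname{diag}(2G_0^\top G_0,\ 64d\alpha^2+72)$, whose eigenvalues lie in $[64,128]$ by Lemma~\ref{lem:pos}.

The slack vector $x^0$ at the origin is at least $e$. Every solution has $G_0u\le2e$, so $(\cos(\phi/2)-\frac12)\max_k\|u_k\|\le2$ and $\|u\|\le3\sqrt d$. Hence $\|x-x^0\|^2\le128(9d+\alpha^{-2})\le(30d/\rho)^2$ on $\calF_p$.

Let $c$ be standard Gaussian in $\linVp$ and write $\tilde G^\top c=(w,\gamma)$. The problem is then to maximize $w^\top u+\gamma\xi$. The covariance of $(w,\gamma)$ is $\tilde G^\top\tilde G$. So $w$ and $\gamma$ are independent, $\mathbb E\|w\|\le\sqrt{128d}$, and $\gamma$ has density at most $1/20$.

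Let $s\ge0$ with $G_0^\top s=w$ be dual optimal for $\max\{w^\top u:G_0u\le h\}$. Lemma~\ref{lem:pos} gives $\|s\|_1\le\sqrt K\|m(s)\|\le1.5\sqrt d\,\|w\|$. Therefore
\[
\Pr\big(|\gamma|<\alpha\|s\|_1\big)\le\tfrac1{20}\cdot3\alpha\sqrt d\cdot\sqrt{128d}\le\rho .
\]
Outside this event every solution $(u,\xi)$ satisfies
\[
w^\top u+\gamma\xi\le s^\top h+\|s\|_1(1-\alpha|\xi|)+|\gamma|\,|\xi|\le s^\top h+|\gamma|/\alpha .
\]
This value is attained on the facet $\alpha\xi=\operatorname{sign}\gamma$, which is a copy of the plain region scaled by $\sqrt2$. The optimum is almost surely unique. Restricting the problem to that facet can only increase $\mu_p$, because the infimum runs over fewer points and $c$ is replaced by its projection. Part 2 of Theorem~\ref{thm:main} completes the proof.
\end{proof}

Kelner and Spielman \cite{KS} proved that a well-rounded polytope has a random two-dimensional shadow of polynomial expected size, once its right-hand sides are randomly perturbed. Theorem~\ref{thm:round} shows that the perturbation cannot be omitted.

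\begin{corollary}
For even $d\geq4$ there is a polytope of dimension $d+1$ with at most $64d+2$ facets, lying between concentric balls of radii $1$ and $60d$, whose projection onto a uniformly random plane has $\Omega(2^{d/3}/\sqrt d)$ edges in expectation.
\end{corollary}

\begin{proof}
Use $\rho=\frac12$, and assume that $d$ is large enough for $t:=3\cdot2^{-d/3}\le\frac12$. Let the plane be spanned by a uniformly random orthonormal pair $(c,c')$, and let $Y$ be the number of edges of the projection. With probability at least $\frac12$, the objective $c$ has a unique optimum $\bar x$ and there is a unit feasible direction $p$ at $\bar x$ with $c^\top p\le t$. Given such a $c$, we have $|p^\top c'|\ge1/(4\sqrt d)$ with probability at least $\frac12$.

Put $\psi:=5t\sqrt d$. When both events occur, $\bar x$ is not optimal for one of $c\pm\psi c'$. An inner edge normal of the projection then lies within angle $\psi$ of $c$. Given the plane, $c$ is uniform on its unit circle, so this has probability at most $\mathbb E[Y]\,\psi/\pi$. Hence $\mathbb E[Y]\ge\pi/(4\psi)$.
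\end{proof}

\section{Complexity Consequences for Restarted PDHG}\label{sec:pdhg}

Write $V_p=\{x:Ax=b\}$, where $A$ has full row rank. With step-sizes $\tau,\sigma>0$ satisfying $\tau\sigma\|A\|^2\le1$, one PDHG step is
\[
x^+=\max\{0,\ x-\tau(c-A^\top y)\},\qquad y^+=y+\sigma\big(b-A(2x^+-x)\big).
\]
For problems with unique optima, Xiong \cite{Xa} showed that restarted PDHG first identifies the optimal basis $B$. After that it needs $O(\|A\|\,\|A_B^{-1}\|)$ steps per halving of the error. For the triangle of \cite{XFb} we have $\|A\|\,\|A_B^{-1}\|=\sqrt3$, so poor sharpness affects only the first stage. On our plain region the second stage is slow as well, for any row preconditioning and any ratio of step-sizes.

\begin{proposition}
Let $(A,b)$ be any such description of the plain region of Theorem~\ref{thm:main}.
\begin{enumerate}
\item Every feasible basis $B$ satisfies $\|A\|\,\|A_B^{-1}\|\ge5/\delta$.
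\item Let $c$ have a unique optimal solution $x^\star$, and fix any step-sizes as above. Allow restarts at any time, from any convex combination of the points computed so far. There are starting points $(x^0,y^0)$ with $x^0\ne x^\star$, arbitrarily close to the saddle point, such that every point computed within $1/\delta$ steps has $\|x-x^\star\|\ge\frac12\|x^0-x^\star\|$.
\end{enumerate}
\end{proposition}

\begin{proof}
The complement of $B$ is $N=N_J$ for some $J$. By Lemma~\ref{lem:thin}, the square submatrix $G_N$ of rows in $N$ has a singular value at most $\delta$. Choose a unit vector $u$ with $\|G_Nu\|\le\delta<1$, and put $z:=Gu$. Then $Az=0$ and $\|z\|^2\ge\nu\ge32$. So $\|z_B\|\ge5$ and $\|A_Bz_B\|=\|A_Nz_N\|\le\delta\|A\|$, which proves part 1.

For part 2, let $\lambda\le\delta\|A\|/5$ be the smallest singular value of $A_B$ for the optimal basis. Let $p$ and $p'$ be unit right and left singular vectors, with $p$ extended by zeros on $N$. We have $x_B^\star>0$. The dual solution $s^\star=c-A^\top y^\star$ is positive on $N$, by Case 2 in the proof of Theorem~\ref{thm:main}. Near $(x^\star,y^\star)$, PDHG therefore maps the plane of points
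\[
\big(x^\star+\sqrt\tau\,\zeta_1p,\ \ y^\star+\sqrt\sigma\,\zeta_2p'\big),\qquad\zeta\in\R^2,
\]
into itself. With $\gamma:=\lambda\sqrt{\tau\sigma}\le\delta/5$, it acts on this plane by
\[
\zeta^+-\zeta=\gamma\,(\zeta_2,\ -\zeta_1-2\gamma\zeta_2),\qquad\text{so that}\qquad\|\zeta^+-\zeta\|\le\tfrac\delta3\|\zeta\| .
\]
Start from $\zeta^0=(\zeta_1^0,0)$, with $\zeta_1^0>0$ small enough that this formula holds for $\|\zeta\|\le\frac32\zeta_1^0$. By induction and convexity, all points computed within $t\le1/\delta$ steps lie within distance $\frac12t\delta\zeta_1^0$ of $\zeta^0$. They all have $\zeta_1\ge\frac12\zeta_1^0$, as claimed.
\end{proof}

In particular, take $r=64$ and let $A$ have orthonormal rows. Then $A$ has condition number $1$, and $\theta_p^\star,\theta_d^\star,R_p,R_d$ are less than $17$. Yet for almost every objective, one halving of the error can take $2^{\Omega(n)}$ steps. Perturbing the objective at random makes the optimum unique, but it does not remove this slowdown.

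\end{document}
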